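# When Is the Discrepancy Sharp? Minimax Rates for Nonstationary Regression over Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonstationary linear regression, Brock and Nagler showed that the oracle drift is of second order where the discrepancy is of first order. We ask which hypothesis classes allow such a gain. For bounded square-loss regression over any compact symmetric convex class, with known target feature distribution, we determine the minimax excess risk under discrepancy-bounded drift. The formula holds up to absolute constants for every sample size and drift profile. It counts, scale by scale, the displacements of the oracle whose cost is comparable to their discrepancy. It follows that the usual bound, stationary rate plus discrepancy, is optimal for all drift profiles if and only if the class is nonparametric in a precise sense. A quadratic drift term is possible exactly in finite dimension. Even there, weighted risk minimization with optimal weights can lose a factor polynomial in the dimension. An estimator with one window per scale attains the minimax risk and adapts to unknown drift at an iterated-logarithmic cost.

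## 1 Introduction

Let $X_i=(Y_i,Z_i)\sim P_i$, $i\le t$, be independent with $|Y_i|\le1$. From the first $n=t-1$ observations, we want to learn a predictor with small risk $R_t(h)=\mathbb E_{P_t}[(Y-h(Z))^2]$. Write $h_t^*$ for the regression function at time $t$ and $\bar h_t$ for a minimizer of $R_t$ over a class $\mathcal H$.

Weighted empirical risk minimization (ERM) with a probability vector $w$ estimates the oracle $\bar h_w$ of the mixture $P_w=\sum_{i<t}w_iP_i$. The resulting bias is the *oracle drift*. It is classically bounded by the *discrepancy*:
$$
R_t(\bar h_w)-R_t(\bar h_t)\le2\,\mathrm{dis}(P_w,P_t),\qquad \mathrm{dis}(P,Q)=\sup_{h\in\mathcal H}|R_P(h)-R_Q(h)|.\tag{1}
$$

**Related Work.** Discrepancy bounds under drift were developed by Mohri and Muñoz Medina (2012). Mazzetto and Upfal (2023) made them adaptive and gave a matching lower bound for binary classification. Brock and Nagler (2026a) proved fast estimation rates for weighted ERM.

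Our starting point is Brock and Nagler (2026b), who showed that (1) can be loose by a square for linear models and for basis expansions of fixed size. For drift of size $\kappa j^\nu$ at lag $j$, their analysis improves the linear-model rate from $\kappa^{1/(\nu+1)}$ to $\kappa^{2/(2\nu+1)}$. Both rates are upper bounds for one estimator. We know of no minimax characterization of discrepancy-bounded drift for general regression classes. Appendix A discusses further work and the origins of our tools.

**Problem Formulation.** Let $\mu$ be the law of $Z_t$, which we treat as known. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$. Throughout, $\mathcal H=-\mathcal H$ is a convex class of measurable functions with values in $[-1,1]$, whose image in $L_2(\mu)$ is compact and not $\{0\}$. This includes norm-constrained linear and kernel models, histograms, and Hölder balls.

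A *drift profile* is a nondecreasing function $\psi:\{0,\dots,n\}\to[0,\infty)$ with $\psi(0)=0$. We assume only that
$$
\mathrm{dis}(P_{t-j},P_t)\le\psi(j),\qquad 1\le j\le n.\tag{2}
$$
Past feature distributions may change, and past regression functions need not lie in $\mathcal H$. Step profiles describe structural breaks and transfer from one or several sources. The minimax risk is
$$
\mathfrak M(n,\psi)=\inf_{\hat h}\ \sup\ \mathbb E\big[R_t(\hat h)-R_t(h_t^*)\big],
$$
where the supremum is over all sequences that satisfy (2), $Z_t\sim\mu$ and $h_t^*\in\mathcal H$.

Let $\mathfrak M_0(m)$ be the corresponding minimax risk for $m$ iid observations from $P_t$. Adding the drift term of (1) to this ideal estimation error gives the *first-order bound*
$$
U(n,\psi)=\min\Big\{1,\ \min_{1\le m\le n}\big[\mathfrak M_0(m)+\psi(m)\big]\Big\}.
$$
We ask when $\mathfrak M\asymp U$, and what replaces $U$ otherwise. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

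**Contribution.**

1. We describe the oracle displacements allowed by a given discrepancy and define their entropy at each scale (Section 2).
2. These entropies determine the worst-case oracle drift and the minimax risk, with no logarithmic gap (Section 3).
3. For linear and kernel regression, we express the risk through the spectrum and show that weighted ERM can be suboptimal (Section 4).
4. We give a necessary and sufficient condition for the first-order bound to be optimal, and find a phase transition for histograms (Section 5).

## 2 Oracle Displacements

Define
$$
\|f\|_*=\sup_{h\in\mathcal H}\langle f,h\rangle,\qquad \mathcal D(\delta)=\{f\in\mathcal H:\|f\|_*\le\delta\}.
$$
Thus $\mathcal D(\delta)$ is the intersection of $\mathcal H$ with a multiple of its polar body. For $f\in\mathcal H$, let $Q_f$ be the law with $Z\sim\mu$, $Y\in\{-1,1\}$ and $\mathbb E[Y\mid Z]=f(Z)$.

Call a pair of laws $(P_w,P_t)$ *regular* if $Z\sim\mu$ under $P_t$ and both oracles solve their normal equations, $\mathbb E_P[(Y-\bar h_P(Z))h(Z)]=0$ for all $h\in\mathcal H$. These equations hold for interior oracles and for correctly specified models.

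**Proposition 2.1.**

(i) For $f,g\in\mathcal H$, the pair $(Q_f,Q_g)$ is regular, with oracle drift $\|f-g\|^2$ and discrepancy $2\|f-g\|_*$.

(ii) A regular pair with discrepancy at most $\delta$ has oracle drift $\|\bar h_w-\bar h_t\|^2$, and $\bar h_w-\bar h_t\in2\mathcal D(3\delta)$.

Up to constants, $\mathcal D(\delta)$ is therefore the set of possible displacements. Every $f\in\mathcal D(\delta)$ satisfies $\|f\|^2\le\delta$, which corresponds to (1). We count the displacements that come within a constant of equality.

**Definition 2.2.** Let $\eta=1/32$. For $k\ge0$, put $a_k=2^{-k}$ and
$$
M_k=a_k^{-1}\mathcal D(a_k^2)=\{v:\ a_kv\in\mathcal H,\ \|v\|_*\le a_k\}.
$$
Let $V_k$ be a largest subset of $M_k$ with pairwise distances greater than $\eta$. The *displacement entropy* is $d_k=\log|V_k|$. We take $V_k=\{0\}$ if $d_k=0$, and write $\mathcal K=\{k:d_k>0\}$.

Compactness makes each $d_k$ finite. Informally, $d_k$ is the number of directions in which $\mathcal H$ has width about $a_k$.

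## 3 General Results

The proofs for Sections 2 and 3 are in Appendix B.

### 3.1 Oracle Drift

A general convex class has no eigenbasis. The finite sets $V_k$ provide a substitute.

**Lemma 3.1.** Let $|f|_k=\sup_{v\in M_k}\langle v,f\rangle$.

(i) For every $f\in L_2(\mu)$, $\ \sum_{k\ge0}|f|_k^2\le3\|f\|^2$.

(ii) For every $f\in\operatorname{span}\mathcal H$, $\ \|f\|^2\le64\sum_{k\in\mathcal K}\max_{v\in V_k}\langle v,f\rangle^2$.

This is a discretized form of the interpolation theorem of Lions and Peetre (1964). One fixed resolution $\eta$ suffices at all scales, which is why our rates lose no logarithms.

**Theorem 3.2.** Let $\omega(\delta)$ be the supremum of the oracle drift over regular pairs with discrepancy at most $\delta$. Then
$$
\omega(\delta)\asymp\sum_{k\in\mathcal K}\min\{a_k^2,\ \delta^2/a_k^2\}.
$$

Wide directions contribute quadratically in $\delta$, and thin directions leave the oracle little room to move. Directions of width about $\sqrt\delta$ make (1) sharp.

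### 3.2 Minimax Risk

For $a,d>0$, define
$$
F(a,d)=\min\Big\{a^2,\ \min_{1\le m\le n}\Big[\frac dm+\frac{\psi(m)^2}{a^2}\Big]\Big\}.\tag{3}
$$
Our estimator uses a separate window $m_k$ at each scale. For $v\in V_k$, let
$$
\hat b_m(v)=\frac1m\sum_{j=1}^mY_{t-j}\,v(Z_{t-j}),
$$
and let $\tilde b_k(v)$ be $\hat b_{m_k}(v)$ clipped to $[-a_k,a_k]$. Set
$$
\hat h\in\operatorname*{arg\,min}_{h\in\mathcal H}J(h),\qquad J(h)=\sum_{k\in\mathcal K}\max_{v\in V_k}\big(\langle v,h\rangle-\tilde b_k(v)\big)^2.\tag{4}
$$
The series converges uniformly on a compact set, so a measurable minimizer exists. Write $A_t=R_t(\bar h_t)-R_t(h_t^*)$ for the approximation error.

**Theorem 3.3.** For every $\mathcal H$, $\mu$, $n$ and $\psi$,
$$
\mathfrak M(n,\psi)\asymp\Phi(n,\psi):=\sum_{k\in\mathcal K}F(a_k,d_k).
$$
More precisely:

(i) Let $m_k$ attain the inner minimum in $F(a_k,d_k)$. Under (2), whether or not $h_t^*\in\mathcal H$, the estimator (4) satisfies $\mathbb E[R_t(\hat h)-R_t(h_t^*)]\lesssim\Phi(n,\psi)+A_t$.

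(ii) The lower bound already holds for sequences of laws $Q_f$, $f\in\mathcal H$, such that $\mathrm{dis}(P_{t-j},P_{t-j'})\le|\psi(j)-\psi(j')|$ for all $j,j'$.

By (ii), the rate is unchanged if drift is bounded step by step, or if the features are stationary. Part (i) needs no comparability condition on the feature distributions.

### 3.3 Unknown Drift

The windows can be chosen by the method of Lepski (1991). Fix $\zeta\in(0,1)$ and put
$$
\ell=\log\big(3(1+\log_2n)^2/\zeta\big),\qquad x_k=d_k+\ell .
$$
Let $\mathcal G_k$ be the set of powers of two in $[x_k/a_k^2,\,n]$. Take $m_k$ to be the largest $m\in\mathcal G_k$ such that
$$
\max_{v\in V_k}|\hat b_m(v)-\hat b_{m'}(v)|\le8\sqrt{x_k/m'}\quad\text{for all }m'\in\mathcal G_k\text{ with }m'\le m.
$$
If $\mathcal G_k$ is empty, take $m_k=n$. This rule does not use $\psi$.

**Theorem 3.4.** Under (2), with probability at least $1-\zeta$, the resulting estimator (4) satisfies
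$$
R_t(\hat h)-R_t(h_t^*)\lesssim\sum_{k\in\mathcal K}F(a_k,d_k+\ell)+A_t .
$$

### 3.4 Smooth Drift

Let $\psi(j)=\kappa j^\nu$ with $\kappa,\nu>0$. Let $\mathfrak M_\infty(\kappa)$ be the limit of the nonincreasing sequence $\mathfrak M(n,\psi)$ as $n\to\infty$.

**Corollary 3.5.** We have
$$
\mathfrak M_\infty(\kappa)\asymp\sum_{k\in\mathcal K}\min\Big\{a_k^2,\ \big(\kappa d_k^\nu/a_k\big)^{2/(2\nu+1)}\Big\}.\tag{5}
$$
As $\delta,\kappa\to0$, there are two cases.

(i) If $\operatorname{span}\mathcal H$ is finite-dimensional in $L_2(\mu)$, then $\omega(\delta)\asymp\delta^2$ and $\mathfrak M_\infty(\kappa)\asymp\kappa^{2/(2\nu+1)}$, with constants depending on $\mathcal H,\mu,\nu$.

(ii) Otherwise, $\limsup\omega(\delta)/\delta>0$ and $\limsup\mathfrak M_\infty(\kappa)/\kappa^{1/(\nu+1)}>0$.

The two exponents compared by Brock and Nagler (2026b) are thus the endpoints of a gap. No fixed class has a minimax exponent strictly between them.

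## 4 Linear Regression

**Setup.** Let $\mathcal H=\{z\mapsto\beta^\top z:\|\beta\|_2\le1\}$, with features in the unit ball of $\mathbb R^p$ or of $\ell_2$. The second case covers kernel regression. Let $\lambda_j$ be the positive eigenvalues of $G=\mathbb E_\mu[ZZ^\top]$, and put
$$
p_k=\#\{j:\ a_k/2<\sqrt{\lambda_j}\le a_k\}.
$$
The proofs are in Appendix C.

### 4.1 Minimax Risk

**Proposition 4.1.** We have $\mathfrak M(n,\psi)\asymp\sum_{k:p_k>0}F(a_k,p_k)$. Likewise, (5) holds with $p_k$ in place of $d_k$ and the sum over $\{k:p_k>0\}$.

Under smooth drift, block $k$ has the horizon $(p_ka_k^2/\kappa^2)^{1/(2\nu+1)}$. A small eigenvalue shortens the horizon, because the discrepancy barely registers movement in that direction.

### 4.2 Weighted ERM

A single weight vector forces all blocks to share one horizon.

**Proposition 4.2.** Let $p<\infty$ and $\gamma=\lambda_{\min}(G)>0$. There are $c_\nu>0$ and $\kappa_0=\kappa_0(p,\gamma,\nu)>0$ with the following property. For all $n$ and $\kappa\le\kappa_0$, there is a correctly specified sequence satisfying (2) with $\psi(j)=\kappa j^\nu$, on which the weighted ERM $\hat h_w$ has
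$$
\mathbb E[R_t(\hat h_w)-R_t(h_t^*)]\ge c_\nu\big(\kappa p^\nu/\sqrt\gamma\big)^{2/(2\nu+1)}
$$
for every deterministic probability vector $w$.

For example, take one eigenvalue $\gamma=p^{-1-2\nu}$ and $p-1$ eigenvalues $1/p$. This spectrum is realized by letting $Z$ be the $j$th unit vector with probability $\lambda_j$, and zero otherwise. For small $\kappa$, Proposition 4.1 gives $\mathfrak M_\infty(\kappa)\asymp(\kappa/\sqrt\gamma)^{2/(2\nu+1)}$. Weighted ERM therefore loses at least a factor of order $p^{2\nu/(2\nu+1)}$, even if its weights are tuned with knowledge of all the $P_i$.

## 5 Nonparametric Regression

The proofs for this section are in Appendix D.

**Sharpness of the First-Order Bound.** The product $m\,\mathfrak M_0(m)$ measures the effective number of parameters at sample size $m$. Call $(\mathcal H,\mu)$ *uniformly nonparametric* if there are $c,\xi>0$ such that
$$
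m'\,\mathfrak M_0(m')\ge c\,(m'/m)^\xi\;m\,\mathfrak M_0(m)\qquad\text{for all integers }1\le m\le m'.\tag{6}
$$

**Theorem 5.1.** We always have $\mathfrak M(n,\psi)\lesssim U(n,\psi)$. There is a constant $c'>0$ with $\mathfrak M(n,\psi)\ge c'\,U(n,\psi)$ for all $n$ and $\psi$ if and only if $(\mathcal H,\mu)$ is uniformly nonparametric.

Condition (6) holds whenever $\mathfrak M_0(m)\asymp m^{-\alpha}$ with $0<\alpha<1$. For $\psi(j)=\kappa j^\nu$ and $\kappa\le1$, we then obtain
$$
\mathfrak M(n,\psi)\asymp n^{-\alpha}+\kappa^{\alpha/(\alpha+\nu)},
$$
with constants depending on $\mathcal H,\mu,\nu$. For a Hölder ball of smoothness $s$ on $[0,1]^D$ and uniform $\mu$, the classical exponent is $\alpha=2s/(2s+D)$ (Stone, 1982; Yang and Barron, 1999).

For Lipschitz functions on $[0,1]$, the drift term is $\kappa^{2/(3\nu+2)}$. Brock and Nagler (2026b, Appendix D) obtain $\kappa^{2/(3\nu+1)}$, up to logarithms, when their projected drift constant is of order $\kappa^2$ at every resolution. Theorem 5.1 shows that no estimator can achieve that rate from a discrepancy bound alone.

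**Histograms.** The next example shows that the sum over scales in Theorem 3.3 cannot be replaced by a maximum.

**Proposition 5.2.** Let $\mathcal H$ consist of the histograms on $q$ equal bins of $[0,1)$ with values in $[-1,1]$, and let $\mu$ be uniform. Then $d_k\asymp q4^{-k}(k+1)$ for $4^k\le q$. For $\kappa\le\kappa_0(q,\nu)$, with constants depending only on $\nu$,
$$
\mathfrak M_\infty(\kappa)\asymp
\begin{cases}
(\kappa q^\nu)^{2/(2\nu+1)},&\nu>1/2,\\
\kappa\sqrt q\,\log^{3/2}(eq),&\nu=1/2,\\
\big(\kappa\sqrt q\,\log^\nu(eq)\big)^{2/(2\nu+1)},&\nu<1/2.
\end{cases}
$$

For $\nu>1/2$, the hardest drift moves all bins. For $\nu<1/2$, it moves a few bins at unknown positions. At $\nu=1/2$, logarithmically many sparsity levels contribute comparably.

## 6 Discussion

Whether a discrepancy $\delta$ overstates the worst-case oracle drift depends on the class. It does so when the class has no directions of width about $\sqrt\delta$. A finite-dimensional class has none once $\delta$ is small. A uniformly nonparametric class has enough of them to make the first-order bound minimax optimal.

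This is separate from the sensitivity of the discrepancy to the noise level. Our upper bounds use the discrepancy only through (7) below, where additive shifts of the risk cancel. The minimax rate is therefore unchanged if $\mathrm{dis}(P,Q)$ is replaced by $\inf_c\sup_h|R_P(h)-R_Q(h)-c|$.

We assume independent observations, a symmetric class and a known target feature distribution. The estimator (4) is not computationally efficient in general. Mixing data, unknown $\mu$ and shape-constrained classes without symmetry remain open.

## References

- Barve, R. D. and Long, P. M. (1997). On the complexity of learning from drifting distributions. *Information and Computation* 138.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Brock, T. and Nagler, T. (2026a). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
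- Brock, T. and Nagler, T. (2026b). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.
- Cobos, F. and Schonbek, T. (1998). On a theorem by Lions and Peetre about interpolation between a Banach space and its dual. *Houston J. Math.* 24.
- Dorn, Y., Vishovan, D., Novoselov, K., Kuruzov, I., Dvinskikh, D. and Gasnikov, A. (2026). Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543.
- Hanneke, S. and Kpotufe, S. (2024). Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.
- Lei, Q., Hu, W. and Lee, J. D. (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.
- Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Lions, J.-L. and Peetre, J. (1964). Sur une classe d'espaces d'interpolation. *Publ. Math. IHÉS* 19.
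- Ljung, L. and Gunnarsson, S. (1990). Adaptation and tracking in system identification: A survey. *Automatica* 26.
- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252.
- Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *ALT.*
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory* 69.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- van Handel, R. (2015). Chaining, interpolation, and convexity. arXiv:1508.05906.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

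## A Extended Related Work

Without drift, minimax rates are governed by global or local entropy (Yang and Barron, 1999; Neykov, 2023). With drift, the lower bounds of Barve and Long (1997) and Mazzetto and Upfal (2023) concern VC classes, for which one window suffices. We take the use of arbitrary nondecreasing profiles from Mazzetto and Upfal. Their general upper bound has the form $m^{-1/2}+\psi(m)$.

In transfer learning, Hanneke and Kpotufe (2024) characterize rates through moduli that compare excess risks. Lei, Hu and Lee (2021) treat linear models with bounded coefficient shift. Neither constraint is the one in (2).

Using several memories at once is an established idea. Direction-dependent gains are classical in tracking (Ljung and Gunnarsson, 1990). Dorn et al. (2026) give each federated client its own window, with bounds that match up to a factor depending on the number of scales. Their components are prescribed, whereas ours must be extracted from the class.

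The theorem of Lions and Peetre (1964), extended by Cobos and Schonbek (1998), identifies a Hilbert space as the real interpolation space between a suitably embedded Banach space and its dual. We prove the discretized version we need directly. A similar telescoping of an interpolation functional appears in van Handel (2015). The estimator (4) is a multiscale minimum-distance estimator in the tradition of Yatracos (1985).

## B Proof of Main Results

For any law $P$ and any $h\in\mathcal H$,
$$
R_P(-h)-R_P(h)=4\mathbb E_P[Yh],\qquad R_P(h)+R_P(-h)-2R_P(0)=2\mathbb E_P[h^2].
$$
Hence $\mathrm{dis}(P,Q)\le\delta$ implies
$$
|\mathbb E_P[Yh]-\mathbb E_Q[Yh]|\le\delta/2,\qquad|\mathbb E_P[h^2]-\mathbb E_Q[h^2]|\le2\delta.\tag{7}
$$
We also use the identity $R_t(h)-R_t(h_t^*)=\|h-h_t^*\|^2$ throughout.

### B.1 Oracle Drift

**Proof of Proposition 2.1.** Part (i) follows from $R_{Q_f}(h)=1-2\langle f,h\rangle+\|h\|^2$.

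For (ii), the normal equation at time $t$ gives the formula for the oracle drift. The two normal equations together give
$$
\langle\bar h_w-\bar h_t,h\rangle=(\mathbb E_{P_t}-\mathbb E_{P_w})[(\bar h_w-Y)h],\qquad h\in\mathcal H.
$$
Write $\bar h_wh=(\frac{\bar h_w+h}2)^2-(\frac{\bar h_w-h}2)^2$. By (7), the right side is at most $9\delta/2$. Thus $(\bar h_w-\bar h_t)/2\in\mathcal D(3\delta)$. ∎

**Proof of Lemma 3.1.** For $v\in M_k$ and $v'\in M_l$ with $k\le l$,
$$
|\langle v,v'\rangle|\le a_k^{-1}\|v'\|_*\le2^{-|k-l|}.\tag{8}
$$
In particular, $\|v\|\le1$. Recall that the operator norm of a symmetric matrix is at most its largest absolute row sum.

(i) Choose $v_k\in M_k$ for finitely many $k$ and put $c_k=\langle v_k,f\rangle$. By (8), the Gram matrix of the $v_k$ has norm at most $3$. Hence
$$
\sum c_k^2=\Big\langle\sum c_kv_k,f\Big\rangle\le\Big(3\sum c_k^2\Big)^{1/2}\|f\|.
$$
Taking suprema proves (i).

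(ii) *Decomposition.* Let $\|g\|_{\mathcal H}=\inf\{s\ge0:g\in s\mathcal H\}$ on $L_2(\mu)$. By compactness, the minimum
$$
T_k=\min_g\big\{\|f-g\|^2+a_k^2\|g\|_{\mathcal H}^2\big\}
$$
is attained at some $g_k$. Put $s_k=a_k\|g_k\|_{\mathcal H}$. Using $g_k$ as a candidate at level $k+1$ gives $T_{k+1}\le T_k-\frac34s_k^2$. Since $T_0\le\|f\|^2$,
$$
\sum_ks_k^2\le\tfrac43\|f\|^2 .
$$
Moreover, $\|f-g_k\|^2\le T_k\le a_k^2\|f\|_{\mathcal H}^2\to0$.

For $h\in\mathcal H$ and $\tau>0$, comparing $g_k$ with $g_k+\tau h$ gives
$$
0\le-2\tau\langle f-g_k,h\rangle+\tau^2\|h\|^2+a_k^2\big(2\tau\|g_k\|_{\mathcal H}+\tau^2\big).
$$
Dividing by $\tau$ and letting $\tau\to0$ yields $\|f-g_k\|_*\le a_ks_k$.

Set $g_{-1}=0$, $s_{-1}=0$, $u_k=g_k-g_{k-1}$ and $c_k=s_k+2s_{k-1}$. The triangle inequality gives
$$
a_k\|u_k\|_{\mathcal H}\le c_k,\qquad\|u_k\|_*\le a_kc_k .
$$
For $k=0$, the second bound uses $\|\cdot\|_*\le\|\cdot\|_{\mathcal H}$. Therefore
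$$
f=\sum_kc_kv_k\quad\text{with }v_k\in M_k\text{ and }\sum_kc_k^2\le12\|f\|^2 .
$$

*Discretization.* By maximality of $V_k$, there is $v_k'\in V_k$ such that $e_k=v_k-v_k'$ has norm at most $\eta$. Since $e_k\in2M_k$, (8) gives
$$
|\langle e_k,e_l\rangle|\le\min\{2^{-10},\,2^{2-|k-l|}\}.
$$
The row sums are at most $27\cdot2^{-10}$. Hence $\|\sum c_ke_k\|^2\le12\cdot27\cdot2^{-10}\|f\|^2=(\frac9{16}\|f\|)^2$, and
$$
\tfrac7{16}\|f\|^2\le\sum_kc_k\langle v_k',f\rangle\le\sqrt{12}\,\|f\|\Big(\sum_{k\in\mathcal K}\max_{v\in V_k}\langle v,f\rangle^2\Big)^{1/2}.
$$
The claim follows because $12\cdot256/49<64$. ∎

**Proof of Theorem 3.2.** For $f\in\mathcal D(3\delta)$ and $v\in M_k$, we have $|\langle v,f\rangle|\le\min\{a_k,3\delta/a_k\}$. Proposition 2.1(ii) and Lemma 3.1(ii) give the upper bound.

The terms of the sum decay geometrically on both sides of $a_k^2=\delta$. So the sum is at most $8/3$ times its largest term, attained at some $k\in\mathcal K$. Since $|V_k|\ge2$, some $v\in V_k$ has $\|v\|\ge\eta/2$. Apply Proposition 2.1(i) with $f=\min\{a_k,\delta/(2a_k)\}\,v$ and $g=0$. ∎

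### B.2 Upper Bounds

Write $\Delta_k(m)=\max_{v\in V_k}|\hat b_m(v)-\langle v,h_t^*\rangle|$.

**Lemma B.1.** For any windows $m_k$, the estimator (4) satisfies
$$
\|\hat h-h_t^*\|^2\lesssim\sum_{k\in\mathcal K}\min\{a_k^2,\Delta_k(m_k)^2\}+A_t .
$$

*Proof.* Lemma 3.1(ii) gives
$$
\|\hat h-\bar h_t\|^2\le128\big(J(\hat h)+J(\bar h_t)\big)\le256\,J(\bar h_t).
$$
For $v\in V_k$, the number $\langle v,\bar h_t\rangle$ lies in $[-a_k,a_k]$, so clipping cannot increase the distance to it. Thus
$$
|\tilde b_k(v)-\langle v,\bar h_t\rangle|\le\min\{2a_k,\Delta_k(m_k)\}+|h_t^*-\bar h_t|_k .
$$
Square, sum over $k$, and use Lemma 3.1(i) with $\|h_t^*-\bar h_t\|^2=A_t$. ∎

**Lemma B.2.** Suppose $\psi(m)\le a_k^2$. For every $x\ge d_k$, with probability at least $1-2e^{d_k-x}$,
$$
\Delta_k(m)\le\sqrt{\frac{6x}m}+\frac{2x}{3a_km}+\frac{\psi(m)}{2a_k}.
$$

*Proof.* Fix $v\in V_k$ and $j\le m$, and apply (7) to $a_kv\in\mathcal H$. The mean of $Y_{t-j}v(Z_{t-j})$ is within $\psi(m)/(2a_k)$ of $\langle v,h_t^*\rangle$. Its second moment is at most $\|v\|^2+2\psi(m)/a_k^2\le3$. After centering, it is bounded by $2/a_k$.

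By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+bx/3$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Theorem 2.10). A union bound over $V_k$ and both signs completes the proof. ∎

**Proof of Theorem 3.3(i).** By Lemma B.1, it suffices to show that
$$
\mathbb E\min\{a_k^2,\Delta_k(m_k)^2\}\lesssim F(a_k,d_k),\qquad k\in\mathcal K.
$$
This is clear if $F(a_k,d_k)=a_k^2$. Otherwise, $d_k/m_k\le a_k^2$ and $\psi(m_k)\le a_k^2$. Integrating the tail in Lemma B.2 and using $d_k\ge\log2$ gives
$$
\mathbb E\Delta_k(m_k)^2\lesssim\frac{d_k}{m_k}+\frac{d_k^2}{a_k^2m_k^2}+\frac{\psi(m_k)^2}{a_k^2}\le2F(a_k,d_k).\qquad∎
$$

**Proof of Theorem 3.4.** Call $m\in\mathcal G_k$ *good* if $\psi(m)^2/a_k^2\le x_k/m$. The good windows form an initial segment of $\mathcal G_k$. They satisfy $x_k/m\le a_k^2$, and hence $\psi(m)\le a_k^2$.

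Since $x_k\ge1$, the set $\mathcal G_k$ is empty unless $4^k\le n$. So there are at most $(1+\log_2n)^2$ good pairs $(k,m)$. By Lemma B.2 with $x=x_k$, with probability at least $1-\zeta$ all of them satisfy $\Delta_k(m)\le4\sqrt{x_k/m}$. On this event, every good $m'$ passes the selection rule. Therefore $m_k\ge m'$ and
$$
\Delta_k(m_k)\le12\sqrt{x_k/m'}.\tag{9}
$$

Put $F=F(a_k,x_k)$. If $F\ge a_k^2/2$, the $k$th term in Lemma B.1 is at most $2F$. Otherwise, $F=x_k/m+\psi(m)^2/a_k^2$ for some $m\le n$, and $2\le x_k/F\le m$. Let $m'$ be the largest power of two not exceeding $x_k/F$. Then
$$
m'\ge\frac{x_k}{2F}\ge\frac{x_k}{a_k^2},\qquad\frac{\psi(m')^2}{a_k^2}\le F\le\frac{x_k}{m'} .
$$
So $m'$ is good, and (9) gives $\Delta_k(m_k)^2\le288F$. Lemma B.1 completes the proof. ∎

### B.3 Lower Bound

**Proof of Theorem 3.3(ii).** All scales share the class constraint and the drift budget. We first select scales that can be perturbed together.

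*Selecting scales.* Let $r_k=F(a_k,d_k)^{1/2}\in(0,a_k]$ for $k\in\mathcal K$. Call $k\in\mathcal K$ *dominant* if $r_l\le2^{|k-l|/2}r_k$ for all $l\in\mathcal K$.

Given $l\in\mathcal K$, let $k$ maximize $2^{-|k-l|/2}r_k$. The triangle inequality shows that $k$ is dominant, and $r_l^2\le2^{-|k-l|}r_k^2$. Summing over $l$ gives $\Phi\le3\sum_{k\text{ dominant}}r_k^2$. Fix a finite set $S$ of dominant scales with $\sum_{k\in S}r_k^2\ge\Phi/4$.

For $k<l$ in $S$, dominance of $l$ and of $k$ gives, respectively,
$$
\frac{r_k}{a_k}\le2^{-(l-k)/2}\,\frac{r_l}{a_l},\qquad r_la_l\le2^{-(l-k)/2}\,r_ka_k.\tag{10}
$$
The first inequality implies $\sum_{k\in S}r_k/a_k\le(1-2^{-1/2})^{-1}<4$.

*The prior.* Draw $v_k$ uniformly from $V_k$, independently for $k\in S$. With $\chi(x)=\min\{1,(2-4x)_+\}$, define for $0\le j\le n$
$$
\theta_k(j)=r_k\,\chi\Big(\frac{\psi(j)}{r_ka_k}\Big),\qquad f_j=\frac1{16}\sum_{k\in S}\theta_k(j)v_k,\qquad P_{t-j}=Q_{f_j}.
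$$
Since $a_kv_k\in\mathcal H$, we have $f_j\in\frac14\mathcal H$. This remains true if any $v_k$ is replaced by $0$. The target is $h_t^*=f_0$, and $\theta_k(0)=r_k$.

*The drift constraint.* The function $x\mapsto a_kr_k\chi(x/(r_ka_k))$ has slope $-4$ on $(r_ka_k/4,\,r_ka_k/2)$ and is constant on either side. By the second inequality in (10), each $x$ lies in at most two of these intervals. Proposition 2.1(i) therefore gives
$$
\mathrm{dis}(P_{t-j},P_{t-j'})\le\frac18\sum_{k\in S}a_k|\theta_k(j)-\theta_k(j')|\le|\psi(j)-\psi(j')|.
$$

*Information at one scale.* Fix $k\in S$ and condition on all $v_l$ with $l\ne k$. The lags $j\ge1$ with $\theta_k(j)>0$ form a set $\{1,\dots,m\}$, possibly empty. If $m\ge1$, then $\psi(m)<r_ka_k/2$, so (3) gives $r_k^2\le d_k/m+r_k^2/4$. In all cases, $mr_k^2\le\frac43d_k$.

For $|g|\le1/4$, the chi-square bound gives
$$
\mathrm{KL}(Q_f\|Q_g)\le\int\frac{(f-g)^2}{1-g^2}\,d\mu\le\tfrac{16}{15}\|f-g\|^2 .
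$$
Take as a reference the law of the sample with $v_k$ replaced by $0$. For each value of $v_k$, the divergence from this reference is at most $\frac{16}{15}\cdot\frac{mr_k^2}{256}\le d_k/180$.

Let $\hat v$ be any estimator of $v_k$, let $\pi$ be its success probability, and put $N=|V_k|$. Under the product of the prior and the reference law, $\hat v$ succeeds with probability at most $1/N$. Apply the inequality $\mathbb E_PW\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^W$ to $W=d_k\mathbf 1\{\hat v=v_k\}$. This gives
$$
\pi d_k\le d_k/180+\log(2-1/N).
$$
For integers $N\ge2$, we have $\log(2-1/N)\le0.6\log N$. Hence $\pi\le2/3$.

*Summing over scales.* For distinct $v,v'\in V_k$, we have $(v-v')/2\in M_k$, so $|v-v'|_k\ge\|v-v'\|^2/2>\eta^2/2$. The $N$ candidates for $f_0$ are thus more than $r_k\eta^2/32=2^{-15}r_k$ apart in the seminorm $|\cdot|_k$.

Given any estimator $\hat h$, let $\hat v$ index the nearest candidate in this seminorm. If $\hat v\ne v_k$, then $|\hat h-f_0|_k\ge2^{-16}r_k$. Hence $\mathbb E|\hat h-f_0|_k^2\ge2^{-32}r_k^2/3$, conditionally and therefore also unconditionally. By Lemma 3.1(i),
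$$
\mathbb E\|\hat h-f_0\|^2\ge\frac13\sum_{k\in S}\mathbb E|\hat h-f_0|_k^2\gtrsim\sum_{k\in S}r_k^2\ge\frac\Phi4 .\qquad∎
$$

### B.4 Smooth Drift

**Proof of Corollary 3.5.** Let $m_0=(d_ka_k^2/\kappa^2)^{1/(2\nu+1)}$, the point where the two inner terms in (3) are equal. For every $m$, their sum is at least
$$
d_k/m_0=(\kappa d_k^\nu/a_k)^{2/(2\nu+1)}.
$$
If $m_0\ge1$, the sum at $m=\lfloor m_0\rfloor$ is at most $3d_k/m_0$. If $m_0<1$, then $d_k/m_0\ge a_k^2\log2$, so both minima are of order $a_k^2$. Dominated convergence as $n\to\infty$ gives (5).

By Lemma 3.1(ii), $\mathcal K$ is nonempty. In finite dimension, $\|\cdot\|\le C\|\cdot\|_*$ on $\operatorname{span}\mathcal H$ for some $C$. Then $M_k$ has radius at most $Ca_k$, so $\mathcal K$ is finite. Theorem 3.2 and (5) give (i).

If $\mathcal K$ is finite, Lemma 3.1(ii) shows that finitely many linear functionals separate the points of $\operatorname{span}\mathcal H$. So $\mathcal K$ is infinite in case (ii). For $k\in\mathcal K$, take $\delta=a_k^2$ and $\kappa=a_k^{2\nu+2}$. The $k$th terms in Theorem 3.2 and in (5) are then of order $a_k^2=\delta=\kappa^{1/(\nu+1)}$. ∎

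## C Linear Regression

**Proof of Proposition 4.1.** In an eigenbasis of $G$, the coordinates $x_j=\sqrt{\lambda_j}\beta_j$ are isometric, and
$$
M_k=\Big\{x:\ \sum_j\frac{a_k^2}{\lambda_j}x_j^2\le1,\quad\sum_j\frac{\lambda_j}{a_k^2}x_j^2\le1\Big\}.
$$
This set contains a $p_k$-dimensional ball of radius $1/2$. A volume comparison gives $d_k\ge p_k\log16$.

For $x\in M_k$, the coordinates in blocks $l$ with $|l-k|\ge9$ have total norm at most $\sqrt2\cdot2^{-8}\le\eta/4$. Deleting them maps $V_k$ injectively to an $\eta/2$-separated subset of a unit ball. A second volume comparison gives
$$
d_k\le\log(129)\sum_{|l-k|\le8}p_l .
$$

The function $F$ is nondecreasing in $d$ and satisfies
$$
F(a,Cd)\le CF(a,d)\ \ (C\ge1),\qquad F(a',d)\le\max\{a/a',a'/a\}^2F(a,d).
$$
With the convention $F(a,0)=0$, it follows that
$$
F(a_k,p_k)\le F(a_k,d_k)\lesssim\max_{|l-k|\le8}F(a_l,p_l).
$$
Sum over $k$ and apply Theorem 3.3. The smooth-drift formula follows as in Appendix B.4. ∎

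**Proof of Proposition 4.2.** Index the weights by lag. Let $u$ be a unit eigenvector for $\gamma$, and set
$$
\theta_j=\min\{\kappa j^\nu/(2\gamma),\,1/4\},\qquad f_j(z)=\theta_ju^\top z,\qquad P_{t-j}=Q_{f_j}.
$$
Then $h_t^*=0$ and $\mathrm{dis}(P_{t-j},P_t)=2\gamma\theta_j\le\kappa j^\nu$. Define
$$
\hat b=\sum_jw_jY_{t-j}Z_{t-j},\quad\hat G=\sum_jw_jZ_{t-j}Z_{t-j}^\top,\quad\bar\theta=\sum_jw_j\theta_j,\quad s=\|w\|_2^{-2}.
$$

*Bias and variance.* We have $\mathbb E\hat b=\gamma\bar\theta u$ and
$$
T:=\mathbb E\|G^{-1/2}\hat b\|_2^2=\gamma\bar\theta^2+\sum_jw_j^2(p-\gamma\theta_j^2)\ge\gamma\bar\theta^2+\frac{15p}{16s}.
$$
By Cauchy–Schwarz, the lags $j\le s/4$ carry weight at most $1/2$. Thus $\bar\theta\ge\frac12\min\{\kappa(s/4)^\nu/(2\gamma),1/4\}$. Minimizing over $s$ gives
$$
T\ge c_\nu'\min\big\{\gamma,\ (\kappa p^\nu/\sqrt\gamma)^{2/(2\nu+1)}\big\}.\tag{11}
$$

*The norm constraint.* The ERM coefficient satisfies $\hat b=(\hat G+\tau I)\hat\beta$ with $\tau\ge0$, where $\tau>0$ only if $\|\hat\beta\|_2=1$. Its excess risk is $\|G^{1/2}\hat\beta\|_2^2$. Consider the event
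$$
\mathcal E=\big\{\|\hat G-G\|_{\mathrm{op}}\le\gamma/2,\ \ \|\hat b-\mathbb E\hat b\|_2<\gamma/4\big\}.
$$
Hoeffding's inequality, applied entrywise, gives $\Pr(\mathcal E^c)\le Ce^{-cs}$ with $C,c>0$ depending only on $p$ and $\gamma$.

On $\mathcal E$, we have $\|\hat b\|_2<\gamma/2\le\lambda_{\min}(\hat G)$, which forces $\tau=0$. Hence $\|G^{-1/2}\hat b\|_2\le\frac32\|G^{1/2}\hat\beta\|_2$ on $\mathcal E$. Since $\|\hat b\|_2\le1$ and $T\ge15/(16s)$, there is $s_0=s_0(p,\gamma)$ such that
$$
\mathbb E\|G^{1/2}\hat\beta\|_2^2\ge\tfrac49\big(T-\gamma^{-1}Ce^{-cs}\big)\ge\tfrac29T\qquad\text{for }s\ge s_0 .
$$
Together with (11), this proves the claim for $s\ge s_0$ and small $\kappa$.

For $s<s_0$, use that $\tau\le\|\hat b\|_2\le1$ and $\|\hat G\|_{\mathrm{op}}\le1$ always hold. Then $\|\hat b\|_2\le2\|\hat\beta\|_2$, so the risk is at least $\gamma^2T/4\ge15\gamma^2/(64s_0)$. This exceeds the claimed bound for small $\kappa$. ∎

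## D Nonparametric Regression

**Proof of Theorem 5.1.** For $\psi=0$, the sequences in Appendix B.3 are iid. Theorem 3.3 therefore gives
$$
\mathfrak M_0(m)\asymp e(m):=\sum_k\min\{a_k^2,d_k/m\}\in(0,4/3].
$$
The function $e$ is nonincreasing, while $H(m)=m\,e(m)=\sum_k\min\{ma_k^2,d_k\}$ is nondecreasing. Thus (6) is equivalent to the existence of an integer $L\ge2$ with
$$
H(Lm)\ge2H(m)\qquad\text{for all }m\ge1.\tag{12}
$$

*Upper bound.* For every $m\le n$,
$$
\Phi\le e(m)+\sum_k\min\{a_k^2,\psi(m)^2/a_k^2\}\le e(m)+\tfrac83\psi(m).
$$
Also $\Phi\le4/3$. Hence $\mathfrak M\lesssim U$. In the rest of the proof, constants may depend on $\mathcal H$ and $\mu$.

*Sufficiency.* Assume (12). Let $m$ be the smallest window with $\psi(m)\ge e(m)$, or $m=n$ if there is none. We claim that $U\lesssim e(m)$. If $m=1$, this holds because $e(1)>0$. If $m>1$, it follows from $\psi(m-1)<e(m-1)\le2e(m)$.

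Only scales with $d_k>ma_k^2$ contribute to $H(Lm)-H(m)$. By (12), such a scale exists. Let $k$ be the smallest one. Then
$$
H(m)\le H(Lm)-H(m)\le\tfrac43Lma_k^2,\qquad\text{so}\qquad a_k^2\le e(m)\le\tfrac43La_k^2 .
$$
For $m'\le m$, we have $d_k/m'\ge a_k^2$. For $m<m'\le n$, we have $\psi(m')\ge e(m)\ge a_k^2$. Therefore $F(a_k,d_k)=a_k^2\gtrsim e(m)\gtrsim U$.

*Necessity.* Assume $\Phi\gtrsim U$ for all $n$ and $\psi$. Fix $m$ and take $\psi(j)=e(m)\mathbf 1\{j>m\}$, for which $U\gtrsim e(m)$. Letting $n\to\infty$ and using dominated convergence gives
$$
\sum_k\min\Big\{a_k^2,\ \frac{d_k}m,\ \frac{e(m)^2}{a_k^2}\Big\}\ge2c\,e(m)
$$
for some $c\in(0,1)$ independent of $m$.

Put $K=3/c$ and $I(m)=\{k:\ e(m)/K\le a_k^2\le Ke(m)\}$. The scales outside $I(m)$ contribute at most $\frac83e(m)/K\le c\,e(m)$. Hence
$$
\sum_{k\in I(m)}\min\{ma_k^2,d_k\}\ge c\,H(m)\qquad\text{for all }m.\tag{13}
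$$

Let $N=\lceil2/c\rceil$ and $m_i=\lceil4K^2\rceil^i\,m$ for $0\le i\le N$. Suppose that $H(m_N)<2H(m)$. Then $H(m_{i+1})<2H(m_i)$, so $e(m_{i+1})<e(m_i)/(2K^2)$. The sets $I(m_i)$ are therefore disjoint, and (13) gives
$$
H(m_N)\ge\sum_{i=0}^Nc\,H(m_i)\ge(N+1)c\,H(m)>2H(m).
$$
This contradiction proves (12) with $L=\lceil4K^2\rceil^N$. ∎

**Proof of Proposition 5.2.** Here $\|f\|_*=\|f\|_{L_1}$. With $s=qa_k^2$, the set $M_k$ is isometric to
$$
\{x\in\mathbb R^q:\ \|x\|_\infty\le s^{-1/2},\ \|x\|_1\le s^{1/2}\}.
$$

*Upper bound on $d_k$.* Keep the $s'=\min\{q,\lceil16s/\eta^2\rceil\}$ coordinates of $x$ that are largest in absolute value. If $s'<q$, the remainder has Euclidean norm at most $\|x\|_1/\sqrt{s'}\le\eta/4$. A volume bound on each support gives $|V_k|\le\binom q{s'}129^{s'}$. Thus $d_k\lesssim s\log(eq/s)$ for $s\ge1$, and $d_k\lesssim\log(eq)$ for $s<1$. Moreover, $d_k=0$ once $2\sqrt s\le\eta$.

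*Lower bound on $d_k$.* For $s\ge1$, form $s_0=\lfloor s\rfloor$ disjoint groups of $\lfloor q/s_0\rfloor$ coordinates. Place one entry $\pm s^{-1/2}$ in each group. The resulting elements of $M_k$ are words of length $s_0$ over an alphabet of size $N=2\lfloor q/s_0\rfloor\ge\max\{2,q/s\}$.

A Hamming ball of radius $s_0/16$ contains at most $e^{0.24s_0}N^{s_0/16}\le N^{s_0/2}$ words. Greedy selection therefore gives at least $N^{s_0/2}$ words at pairwise Hamming distance greater than $s_0/16$. Their squared Euclidean distances are at least $(2/s)(s_0/16)\ge1/16>\eta^2$. Hence $d_k\asymp s\log(eq/s)\asymp q4^{-k}(k+1)$.

*The rate.* For small $\kappa$, every minimum in (5) is attained by its second argument. There are boundedly many scales in $\mathcal K$ with $s<1$, and each contributes at most a constant times the last scale with $s\ge1$. Therefore
$$
\mathfrak M_\infty(\kappa)\asymp\sum_{k:\,4^k\le q}\Big(\kappa q^\nu\,2^{k(1-2\nu)}(k+1)^\nu\Big)^{2/(2\nu+1)} .
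$$
For $\nu>1/2$, the sum has the order of its first term. For $\nu<1/2$, it has the order of its last term. For $\nu=1/2$, it equals $\kappa\sqrt q\sum_{4^k\le q}\sqrt{k+1}\asymp\kappa\sqrt q\log^{3/2}(eq)$. ∎
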